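# A Transformer Is Only as Creative as Its Coin Flips: Kac's Lemma and Ziv's Inequality for Unbounded Context

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy-based decoding assumes that a block of text recurs after a time exponential in the entropy spent on sampling it. This is a theorem for stationary ergodic sources. It is false for general autoregressive models: a model that counts 1, 2, 3, … spends no entropy and never repeats a numeral. We prove it for softmax transformers with unbounded context, with no stationarity or mixing assumption. The result allows arbitrary weights and depth, rotary encodings, state-space layers, logarithmically scaled attention and adaptive temperature. It follows from one inequality that holds on every individual text. That inequality also extends the Ziv–Lempel theorem from finite-state machines to transformers: asymptotically, no such model compresses any sequence better than Lempel–Ziv, and the compressed length of its own output equals its total sampling entropy. The main hypothesis is that the attention scale and inverse temperature have total variation $n^{o(1)}$ over $n$ tokens. It is sharp: for every $a>0$, some model with attention scale of order $n^a$ counts forever. Two further versions cover polynomially small temperatures, and greedy decoding with finite-precision activations.

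## 1. Introduction

Language models tend to repeat themselves when decoded at low temperature (Holtzman et al., 2020). Sima et al. (2026a) proposed to counter this by maximizing the total entropy $\sum_t H(q_t)$ of the sampling distributions under a likelihood constraint. Their justification is Kac's lemma. In a stationary ergodic source, a block of probability $Q$ recurs after about $1/Q$ steps, so entropy is the exponent of the recurrence time.

A transformer is not a stationary source, because every token it writes enlarges the memory from which it predicts. In a later paper, Sima et al. (2026b) point out that the Kac step does not carry over to general non-stationary generation. The obstruction is real. A deterministic program can produce new material forever, and transformers with hard attention can run arbitrary programs (Pérez et al., 2021; Merrill & Sabharwal, 2024).

This leaves a basic question. Can a softmax transformer avoid repetition through its own computation, or must its novelty come from the sampler?

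**Our Contributions.** Fix any text of length $n$. For each distinct block of $m$ tokens in it, take the largest conditional probability that the sampler assigns to that block at any of its occurrences. Let $S_m$ be the sum of these numbers. For a model that counts, $S_m$ is of order $n$ already when $m$ is of order $\log n$. Theorem 3.3 shows that
$$S_m\le (mG)^K\log n ,$$
where $K$ depends only on the model. The *gain* $G$ measures the total variation of the attention scale and the inverse temperature. It is constant for a standard transformer at fixed temperature, and it is $O(\log n)$ under logarithmic attention scaling.

When $G=n^{o(1)}$, this has three consequences.

1. **Kac's law holds** (Theorem 3.4). The logarithm of the recurrence time of a typical generated block is the entropy spent on it, up to lower-order terms.
2. **Lempel–Ziv dominates the model on every text** (Theorem 3.5). The Lempel–Ziv length is at most the model's log-loss plus $o(n)$. On sampled text it equals $\sum_tH(q_t)+o(n)$ almost surely.
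3. **Greedy decoding repeats** (Corollary 3.7). With finite-precision activations, an infinite greedy output has only polynomially many distinct blocks of each length. A similar bound holds in real arithmetic under a margin condition.

Theorem 4.1 shows that $n^{o(1)}$ cannot be replaced by $n^a$ for any $a>0$.

**Relevant Literature.** The recurrence theorem for stationary sources is due to Kac (1947), Wyner & Ziv (1989) and Ornstein & Weiss (1993). Ziv & Lempel (1978) and Plotnik et al. (1992) proved that Lempel–Ziv coding competes with every finite-state model on every sequence. We use their phrase-counting argument, and $S_m$ is a version of the sum of Shtarkov (1987). The new step is to bound this sum for models whose memory grows without limit.

For a finite context window, greedy decoding is eventually periodic by the pigeonhole principle (see Pakniyat, 2026). Chen & Wang (2026) determine when a loop that has already started can be left. Neither argument shows that repetition must begin when the context is unbounded.

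The closest results on transformers use dilution of attention. With bounded scores, one token has influence $O(1/n)$ (Hahn, 2020; Veličković et al., 2025), which restricts the sets of sequences that a model can generate with constant confidence (Pasten et al., 2025). Logarithmic scaling was introduced to remove this effect (Chiang & Cholak, 2022; Nakanishi, 2025). Our bound survives that scaling, and for smooth models it survives margins polynomially smaller than $1/n$. Communication bounds rule out tasks such as copying (Huang et al., 2025). They do not rule out counting, which needs only $O(\log n)$ bits of memory.

Several tools are borrowed. Grouping nearby keys is used for cache compression by Zandieh et al. (2024). The expansion in Appendix B is related to iterated-sum signatures (Diehl et al., 2020). Appendix C adapts the polynomial bound for counter machines (Fischer et al., 1968); the link between rounded transformers and counting logics appears in Yang et al. (2025). Appendix D simulates hard attention by scaled softmax, as in Yang et al. (2024).

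## 2. Problem Setup

Let $\mathcal W$ be an alphabet of $V\ge2$ tokens, and write $w_s^t=w_s\cdots w_t$. Texts have length $n\ge4$, and $\log$ is to base 2. The letter $c$ denotes positive constants that depend only on the model and may change from line to line.

A model of depth $L$ computes vectors $h_t^0,\dots,h_t^L$ at each position $t$. The input $h^0_t$ consists of the one-hot encoding of $w_t$ and the phases
$$\varphi(t)=(e^{\mathrm it\omega_1},\dots,e^{\mathrm it\omega_f}),$$
viewed as a real vector. We allow $f=0$. Put $y_t=h_t^{\ell-1}$, with $y_t=0$ for $t\le0$. Layer $\ell$ is either *local*,
$$h_t^\ell=\Phi(y_t,y_{t-1},\dots),$$
or an *attention layer*,
$$h^\ell_t=(y_t,a_t),\qquad a_t=\frac{\sum_{s=1}^{t}e^{\beta_tA(y_t,y_s)}\,By_s}{\sum_{s=1}^{t}e^{\beta_tA(y_t,y_s)}},\tag{1}$$
where $A$ is bilinear and $B$ is linear. The maps and the scale $\beta_t\ge0$ may differ between layers. Several heads are written as consecutive attention layers. Rotary encodings are produced by a local layer that rotates queries and keys by $\varphi(t)$.

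The logits $z_t\in\mathbb R^V$ are linear in $h_t^L$. The sampling distribution for $w_{t+1}$ is $q_t(a)\propto e^{\lambda_tz_t(a)}$, where $\lambda_t\ge0$ is the inverse temperature. Taking $\lambda_t=1$ gives the model's own law $P$. Unless restricted below, $\beta_t$ and $\lambda_t$ may be any functions of $w_1^t$.

We treat three settings.

**Setting I (Lipschitz models).** On the inputs it can receive, every local map is bounded and satisfies
$$\|\Phi(x_0,x_1,\dots)-\Phi(x'_0,x'_1,\dots)\|\le c\sum_{i\ge0}\rho^i\|x_i-x_i'\|\tag{2}$$
for some $\rho\in(0,1)$. This includes feed-forward blocks, normalization with a positive stabilizing constant, sliding-window attention, attention with linear distance penalties, and gated linear recurrences whose gates stay uniformly below 1 in norm. With $\beta_0=\lambda_0=0$, the gain is
$$G=2+\sum_{t=1}^n\big(|\beta_t-\beta_{t-1}|+|\lambda_t-\lambda_{t-1}|\big),\tag{3}$$
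with one $\beta$ term for each attention layer.

**Setting II (smooth models at polynomially small temperature).** Every local map is $C^\infty$ and reads finitely many positions. The frequencies $\omega_i$, if any, are rational multiples of $2\pi$. The attention scales are constant, and $0<\lambda_t\le(2t)^C$ for a constant $C$, which we count as part of the model. The gain is
$$G=2+\sum_{t=2}^n|\ln\lambda_t-\ln\lambda_{t-1}|.$$
Thus $\lambda_t=t^C$ has gain $O(\log n)$.

**Setting III (finite-precision activations).** Each coordinate of $\varphi(t)$ and of $a_t$ is computed exactly and then rounded. Rounding means applying a function with finitely many values, each taken on an interval. Local maps read finitely many positions and are otherwise arbitrary. The scale is $\beta_t=b\,t^{a}(\ln 2t)^{a'}$ for any constants $b,a,a'\ge0$. The distribution $q_t$ may be any fixed function of $h^L_t$, which includes greedy, top-$k$ and nucleus decoding. Here $G=2$.

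For a text $w_1^n$ and $1\le t\le n-m$, define
$$Q_t(m)=\prod_{s=t}^{t+m-1}q_s(w_{s+1}),\qquad H_t(m)=\sum_{s=t}^{t+m-1}H(q_s).$$
The *recurrence time* $R_t(m)$ is the least $r\in\{1,\dots,t\}$ with $w_{t+1-r}^{t+m-r}=w_{t+1}^{t+m}$. It is $\infty$ if there is no such $r$. Finally, with $\max\emptyset=0$, let
$$S_m=\sum_{u\in\mathcal W^m}\max\{Q_t(m):\ w_{t+1}^{t+m}=u\}.\tag{4}$$

These definitions apply to any text. We call a text *sampled* if $w_1^{t_0}$ is a fixed nonempty prompt and $w_{t+1}$ is drawn from $q_t$ for each $t\ge t_0$.

## 3. Main Results

Lemma 3.1 reduces recurrence to a bound on $S_m$, and Lemma 3.2 gives a way to obtain such a bound. Theorem 3.3 is the main inequality. Its consequences follow in Section 3.3.

### 3.1. Preliminary Results

The two lemmas use nothing about the architecture. Part (b) of the first is the standard easy half of the recurrence theorem (cf. Kontoyiannis, 1998).

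**Lemma 3.1.** *(a) For every text,* $\sum_{t}Q_t(m)\min\{R_t(m),n\}\le2nS_m$.

*(b) For a sampled text, $t\ge t_0$ and $\delta>0$,* $\Pr(Q_t(m)R_t(m)\le\delta)\le\delta(1+\ln n)$.

*Proof.* (a) Let a block occur at $t_1<t_2<\cdots$. For $i\ge2$ we have $R_{t_i}(m)=t_i-t_{i-1}$. The truncated recurrence times of the block therefore sum to at most $2n$. Multiply by its largest probability and sum over blocks.

(b) Condition on $w_1^t$. For each $r\le t$, exactly one block continues the text with period $r$. The event that $R_t(m)=r$ and $Q_t(m)\le\delta/r$ requires this block to be drawn and to have probability at most $\delta/r$. Summing over $r$ gives the claim. □

Define the *clipped gap* of token $a$ at position $s$ by
$$g_s(a)=\min\Big\{m,\ \ln\frac{\max_bq_s(b)}{q_s(a)}\Big\}.$$

**Lemma 3.2.** *Suppose that all but $E$ of the positions $1,\dots,n-m$ are divided into $J$ classes with the following property. If $t,t'$ are in the same class, $0\le i<m$, and $w_{t+1}^{t+i}=w_{t'+1}^{t'+i}$, then*
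$$\|g_{t+i}-g_{t'+i}\|_\infty\le c_0/m.\tag{5}$$
*Then $S_m\le E+e^{V+2c_0}J$.*

*Proof.* Let $\bar q_s(a)\propto e^{-g_s(a)}$. Before clipping, the normalizing sum is at least 1, and clipping adds at most $Ve^{-m}$ to it. Hence $q_s\le(1+Ve^{-m})\bar q_s$. Note that $(1+Ve^{-m})^m\le e^V$.

Fix a class. For each word $v$ of length less than $m$ that follows some position of the class, choose one such position $t(v)$ and set $\mu(\cdot\mid v)=\bar q_{t(v)+|v|}$. For other words $v$, use the uniform distribution. These conditionals define a probability distribution $\mu$ on $\mathcal W^m$.

For $t$ in the class, (5) gives $\bar q_{t+i}\le e^{2c_0/m}\mu(\cdot\mid w_{t+1}^{t+i})$. Thus $Q_t(m)\le e^{V+2c_0}\mu(w_{t+1}^{t+m})$. Each class therefore contributes at most $e^{V+2c_0}$ to (4), and each remaining position contributes at most 1. □

### 3.2. The Main Inequality

**Theorem 3.3.** *For every model in Setting I, II or III there is a constant $K$ such that, for every text $w_1^n$ and every $1\le m<n$,*
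$$S_m\le(mG)^K\log n.\tag{6}$$
*In Settings II and III the factor $\log n$ can be omitted.*

*Sketch of the proof.* Appendices A, B and C give the full proofs. Each constructs the classes required by Lemma 3.2.

In Setting I, a single old token may receive almost all the attention, so we cannot argue that each token has little influence. Instead we divide the hidden vectors into small cells. Up to a small error, attention depends on the past only through the logarithms of the cell counts. These logarithms are nondecreasing and at most $\ln n$, so they can change appreciably only a few times. Between changes, the model behaves like a finite-state predictor.

In Setting II, the output can respond to changes much smaller than $1/t$. We expand the logits over a window in powers of $1/t$. To any fixed order they are linear in finitely many pattern counts, which take polynomially many values in $m$. The classes are the cells of a hyperplane arrangement in the space of coefficients.

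In Setting III, every rounding decision is a sign condition on a vector of counts. A VC-dimension bound limits the number of joint outcomes. □

### 3.3. Entropy and Repetition

**Theorem 3.4 (Kac's law).** *Let the text be sampled in any of the three settings, with gain surely at most $\bar G$. Then*
$$\frac1n\sum_{t=t_0}^{n-m}\mathbb E\,\Big|\log\min\{R_t(m),n\}-\min\{H_t(m),\log n\}\Big|\le c\big(\sqrt m+\log(\bar G\log n)\big).$$
*In particular, the error is $o(m)$ whenever $m/\log(\bar G\log n)\to\infty$.*

*Proof.* Write $Q=Q_t(m)$, $R=R_t(m)$ and
$$X_t=\log\min\{R,n\}-\min\{\log(1/Q),\log n\}.$$
The positive part of $X_t$ is at most $\log(1+Q\min\{R,n\})$. By Jensen's inequality and Lemma 3.1(a), its average over $t$ is at most $\log(1+2S_m)$. By (6), this is at most $c\log(m\bar G\log n)$.

The negative part of $X_t$ is at most $\max\{0,-\log(QR)\}$. By Lemma 3.1(b), its expectation is at most
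$$\int_0^\infty\min\{1,(1+\ln n)2^{-x}\}\,dx\le\log(1+\ln n)+2.$$

Finally, $\log(1/Q)-H_t(m)$ is a sum of $m$ martingale differences. Each has conditional variance at most $\sum_aq_s(a)\log^2q_s(a)\le2V$. Hence $\mathbb E|\log(1/Q)-H_t(m)|\le\sqrt{2Vm}$. The triangle inequality completes the proof. □

We next measure repetition over the whole text. The parsing of Ziv & Lempel (1977) repeatedly removes the shortest prefix of the remaining text that has no occurrence starting earlier. Their 1978 parsing removes the shortest prefix that is not an earlier phrase. For either one, let $Z$ be the number of phrases other than the first and last, and put
$$\mathrm{LZ}(w_1^n)=Z\log n.$$
These phrases are distinct, so $Z\le cn/\log n$ (Cover & Thomas, 2006). Encoding a pointer, a length and a token for each phrase gives a prefix code of length at most $\mathrm{LZ}(w_1^n)+O(n\log\log n/\log n)$.

**Theorem 3.5 (Ziv's inequality).** *Let $\mathcal L_n=-\sum_{t=1}^{n-1}\log q_t(w_{t+1})$. In each of the three settings, every text satisfies*
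$$\mathrm{LZ}(w_1^n)\le\mathcal L_n+c\,\frac{n\log(G\log n)}{\log n}.\tag{7}$$
*For a sampled text, almost surely,*
$$\mathrm{LZ}(w_1^n)=\sum_{t=t_0}^{n-1}H(q_t)+O\Big(\frac{n\log(G\log n)}{\log n}\Big).\tag{8}$$

*Proof.* Assume $Z\ge1$. Let the phrases have lengths $m_i$ and conditional probabilities $Q_i$. Since they are distinct, (6) gives
$$\sum_{i=1}^ZQ_i\,m_i^{-K-2}\le\sum_{m}S_m\,m^{-K-2}\le2G^K\log n.$$
We also have $\sum_i\log m_i\le Z\log(n/Z)$ and $-\sum_i\log Q_i\le\mathcal L_n$. Concavity of the logarithm now yields
$$Z\log Z\le\mathcal L_n+(K+2)Z\log(n/Z)+Z\log(2G^K\log n).$$
Consequently,
$$Z\log n\le\mathcal L_n+(K+3)\,Z\log\frac{nG\log n}{Z}.$$
The last term is increasing in $Z$ for $Z\le n$. Substituting $Z\le cn/\log n$ proves (7).

For a sampled text, let $\mathcal L'_n=\mathcal L_n-O(1)$ be the loss after the prompt. The text has probability $2^{-\mathcal L'_n}$. By Kraft's inequality, the probability that its code length is below $\mathcal L_n'-2\log n$ is at most $n^{-2}$ (Barron, 1985). The Borel–Cantelli lemma gives the reverse of (7), with an error of the same order.

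Finally, $\mathcal L'_n-\sum_tH(q_t)$ is a martingale with bounded conditional variances. It is therefore $o(n^{2/3})$ almost surely, which proves (8). □

*Remark 3.6.* Equation (8) identifies the objective of Sima et al. (2026a) with the compressed length of the output, even though the model's predictions depend on the sampled tokens.

It applies to their online algorithm when $\lambda_t$ stays in a bounded interval on which their variance condition holds uniformly. Each new token then changes the equation defining $\lambda_t$ by $O(1)$, while its slope is at least $ct$. So $|\lambda_{t+1}-\lambda_t|=O(1/t)$, which contributes $O(\log n)$ to the gain.

Taking $\lambda_t=1$ in (7) gives a converse for their likelihood constraint. If $G=n^{o(1)}$ and $P(w_1^n)\ge2^{-\gamma n}$, then $\mathrm{LZ}(w_1^n)\le\gamma n+o(n)$. This holds however the text was found, including by beam search or with repetition penalties.

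For greedy decoding, the *margin* at a position is the largest logit minus the second largest.

**Corollary 3.7.** *Let $D_n(m)$ be the number of distinct blocks of length $m$ in a greedy continuation $w_{t_0+1}^n$.*

*(a) In Setting III, $D_n(m)\le(2m)^K$ for all $n$, $m$ and all prompts.*

*(b) In Setting I, if the attention scales have total variation $n^{o(1)}$ and the margins are at least $t^{-o(1)}$, then $D_n(m)\le m^Kn^{o(1)}$.*

*(c) In Setting II, the bound in (b) holds if the margins are at least inverse polynomial in $t$.*

*Proof.* In (a), each generated block has $Q_t(m)=1$, so $D_n(m)\le S_m$.

For (b) and (c), let $\Delta_t\le1$ be a nonincreasing lower bound on the margins of the stated size. Apply Theorem 3.3 to the same text with $\lambda_t=2\ln(2t)/\Delta_t$. This schedule is monotone, and the gain is $n^{o(1)}$ in both cases. For $t\ge t_0$ we have $-\ln q_t(w_{t+1})\le V/(2t)^2$. Every generated block thus has $Q_t(m)\ge e^{-V}$, and $D_n(m)\le e^VS_m$. □

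One cannot conclude that the output is eventually periodic. A single uniform attention head can emit 1 exactly when the fraction of 1s so far is below an irrational number $\theta\in(0,1)$. That fraction then converges to $\theta$, which excludes periodicity.

## 4. Sharpness: Counting to Infinity

Consider the *counting text*, which lists the positive integers in binary with the least significant digit first:
$$\#1\#01\#11\#001\#101\#011\#111\#0001\#\cdots$$
No word containing two separators occurs twice, so a Lempel–Ziv phrase contains at most two separators. The first $n$ tokens contain $(1+o(1))n/\log n$ separators. Hence
$$\mathrm{LZ}(w_1^n)\ge(\tfrac12-o(1))\,n.$$
By (7), every model with gain $n^{o(1)}$ loses at least $\frac12-o(1)$ bits per token on this deterministic text. Any polynomial attention scale removes the obstruction.

**Theorem 4.1.** *For every $a>0$ there is a model in Setting I, with attention scale $\beta_t=b\,t^a$ for a constant $b$, whose greedy continuation of the prompt $\#1\#$ is the counting text. Its margin is at least 1 at every step. Its local layers are gated linear recurrences and polynomial maps.*

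The proof is in Appendix D. Now sample from this model with $\lambda_t=b'\ln(2t)$, where $b'$ is large. The gain is $O(n^a)$. The whole counting text is produced with probability at least $1-2\sum_{t\ge3}(2t)^{-b'}$, which is close to 1.

On this event, the total loss and the total entropy are bounded. Yet the Lempel–Ziv length is linear, and for large $n$ no block of length $\lceil3\log n\rceil$ recurs. The asymptotic conclusions of Theorems 3.4 and 3.5 therefore fail at every polynomial gain.

## Concluding Remarks

For transformers with subpolynomial gain, sampling entropy determines both the recurrence time of a typical block and the compressed length of the output. On every text, such a model is asymptotically no better a compressor than Lempel–Ziv. Both statements can fail at any polynomial attention scale.

The results concern a fixed model as the length grows. The exponent $K$ increases with width and depth, so the bounds are not numerically informative at present context lengths. We have not treated greedy decoding in exact real arithmetic with no margin condition. We also do not know whether Setting II extends to irrational rotary frequencies.

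## Impact Statement

This work is theoretical and reports no experiments. It concerns verbatim repetition and makes no claim about semantic originality.

## A. Proof of Theorem 3.3 in Setting I

All hidden vectors are bounded, since local maps are bounded and attention takes convex combinations. Let $d$ bound their dimensions. Put
$$\eta=\frac1{mG^{L+1}},\qquad k=\Big\lceil\frac{\log(1/\eta)}{\log(1/\rho)}\Big\rceil,$$
so that $\rho^k\le\eta$. By (3), $\beta_t\le G$ and $\lambda_t\le G$ for $t\le n$.

**Epochs.** Partition the range of each layer into at most $c\eta^{-d}$ cells of diameter at most $\eta$. For a cell $\mathcal C$ of layer $\ell$, fix a point $y_{\mathcal C}\in\mathcal C$ and let
$$N_{\mathcal C}(t)=\#\{1\le s\le t:h_s^\ell\in\mathcal C\}.$$
Let $G_t$ be the sum (3) stopped at time $t$. Consider the quantity $\lfloor G_t/\eta\rfloor$ and the quantities $\lfloor\eta^{-1}\ln N_{\mathcal C}(t)\rfloor$ for all cells, with value $-\infty$ for an empty cell. An *epoch* is a maximal interval of $\{1,\dots,n\}$ on which all of them are constant.

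Each quantity is nondecreasing in $t$. The number $M$ of epochs therefore satisfies
$$M\le1+G/\eta+c\eta^{-d}(1+\eta^{-1}\ln n)\le c\eta^{-d-2}\log n.$$

**Lemma A.1.** *If $t$ and $t'$ lie in the same epoch, every attention layer satisfies*
$$\|a_t-a_{t'}\|\le cG(\|y_t-y_{t'}\|+\eta).$$

*Proof.* If each score of a softmax changes by at most $\delta$, its weights change by at most $2\delta$ in $\ell^1$. Indeed, along the segment joining the two score vectors, the weight $\pi_i$ has derivative $\pi_i(\delta_i-\sum_j\pi_j\delta_j)$.

In (1), keep the query and replace each key and value $y_s$ by the chosen point of its cell. Scores change by at most $cG\eta$ and values by at most $c\eta$. Thus $a_t$ changes by at most $cG\eta$.

The result is a softmax average of the values $By_{\mathcal C}$ over the occupied cells, with scores
$$\beta_tA(y_t,y_{\mathcal C})+\ln N_{\mathcal C}(t).$$
The same cells are occupied at $t$ and $t'$. Between these times, $\beta$ and each $\ln N_{\mathcal C}$ change by at most $\eta$. The two score vectors therefore differ by at most $cG\|y_t-y_{t'}\|+c\eta$, and the lemma follows. □

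**Classes.** Call $t$ exceptional if $[t-Lk,t+m]$ is not contained in one epoch. There are at most $E=M(Lk+m)$ such positions. Classify every other $t$ by its epoch, the word $w_{t-Lk}^t$, and the cell containing $h_t^0$. The number of classes is
$$J\le M\,V^{Lk+1}c\eta^{-d}.$$

Let $t,t'$ be in the same class, with $w_{t+1}^{t+i}=w_{t'+1}^{t'+i}$ for some $i<m$. Define
$$\delta_\ell=\max\{\|h^\ell_{t+j}-h^\ell_{t'+j}\|:\ -(L-\ell)k\le j\le i\}.$$
The tokens agree over the whole range, and $\|\varphi(t+j)-\varphi(t'+j)\|$ does not depend on $j$. Hence $\delta_0\le\eta$.

For a local layer, split the sum in (2) at lag $k$ to obtain $\delta_\ell\le c\delta_{\ell-1}+c\rho^k$. For an attention layer, Lemma A.1 gives $\delta_\ell\le cG(\delta_{\ell-1}+\eta)$. So $\delta_L\le cG^L\eta$. Since $\lambda$ varies by at most $\eta$ within an epoch,
$$\|\lambda_{t+i}z_{t+i}-\lambda_{t'+i}z_{t'+i}\|_\infty\le cG^{L+1}\eta=c/m.$$
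This implies (5).

Since $k\le c\log(1/\eta)$, both $E$ and $J$ are at most $(mG)^c\log n$. Lemma 3.2 now gives (6). □

## B. Proof of Theorem 3.3 in Setting II

Hidden vectors are again bounded, because the local maps are continuous and read finitely many positions. Let $\Pi$ be a period of $\varphi$, and let $j=\lceil2C\rceil$, where we may assume $C>0$. Fix the text and a position $t$ with $m^2\le t\le n-m$. Put
$$I=\{t,\dots,t+m-1\},\qquad\varepsilon=m/t\le t^{-1/2}.$$

For $r\ge1$, the *$r$-type* of a tuple $(s_0,\dots,s_k)\in I^{k+1}$ records:

- for each index $s_i$, its residue modulo $\Pi$, the $r$ tokens ending there (padded with blanks), and $\min\{s_i-t,r\}$;
- for each pair of indices, their difference clipped to $[-r,r]$.

The number of types is bounded in terms of $r,k,\Pi$ and $V$. Call $F:I\to\mathbb R$ *expandable* if
$$F(s)=\sum_{k=0}^jt^{-k}\sum_{s_1,\dots,s_k\in[t,s]}f_k\big(\mathrm{type}_r(s,s_1,\dots,s_k)\big)+O(\varepsilon^{j+1}).\tag{9}$$
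The functions $f_k$ may depend on $t$ and on the text. However, $r$, $\sup|f_k|$ and the implied constant must be bounded in terms of the model alone. A vector function is expandable if its coordinates are.

The $k$th term of (9) is $O(\varepsilon^k)$. Write $F_0$ for the term with $k=0$, and $F_+=F-F_0=O(\varepsilon)$. Both are expandable.

**Lemma B.1.** *The following operations preserve expandability.*

*(i) Sums and products.*

*(ii) The delay $s\mapsto F(s-1)$, with any bounded value assigned at $s=t$.*

*(iii) The running sum $s\mapsto t^{-1}\sum_{s'=t}^sF(s')$.*

*(iv) The map $s\mapsto\psi(F(s))$, where $\psi$ is smooth and its derivatives are bounded on bounded sets, uniformly in $t$ and the text.*

*(v) The map $s\mapsto t^{-1}\sum_{s'=t}^s\kappa(F(s),F(s'))$, for a fixed smooth function $\kappa$.*

*Proof.* (i) Use the larger of the two values of $r$. The product of a sum over $k$-tuples and a sum over $k'$-tuples is a sum over $(k+k')$-tuples. The type of the combined tuple determines the types of both parts. Terms with $k+k'>j$ are absorbed in the error.

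(ii) The $(r+1)$-type of $(s,s_1,\dots,s_k)$ determines whether $s=t$ and whether all $s_i\le s-1$. When $s>t$, it also determines the $r$-type of $(s-1,s_1,\dots,s_k)$.

(iii) Treat $s'$ as one more summation index. The conditions $s_i\le s'$ are determined by the type. The term of order $j+1$ is absorbed in the error.

(iv) Taylor's theorem gives
$$\psi(F)=\sum_{|\alpha|\le j}\frac{\partial^\alpha\psi(F_0)}{\alpha!}F_+^\alpha+O(\varepsilon^{j+1}).$$
Each coefficient is a bounded function of the type of $s$, so (i) applies.

(v) Expand $\kappa$ in the same way around $(F_0(s),F_0(s'))$, and split the sum according to the type $\tau$ of $s'$. Up to $O(\varepsilon^{j+1})$, we obtain a bounded number of terms of the form
$$b(\mathrm{type}_r(s))\,F_+(s)^\alpha\cdot t^{-1}\sum_{s'=t}^s\mathbf 1\{\mathrm{type}_r(s')=\tau\}F_+(s')^{\alpha'},$$
with $b$ bounded. Each is expandable by (i) and (iii). □

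**Lemma B.2.** *The logits $s\mapsto z_s$ are expandable.*

*Proof.* We use induction on the layer. The input $h^0_s$ is a function of the type of $s$. A local layer is handled by repeated use of (ii), inserting the actual hidden vectors from before time $t$, followed by (iv).

For an attention layer, divide the numerator and denominator of (1) by $t$. Each then has the form
$$\psi(y_s)+t^{-1}\sum_{s'=t}^s\kappa(y_s,y_{s'}),\qquad\text{where }\ \psi(y)=t^{-1}\sum_{s'=1}^{t-1}\kappa(y,y_{s'})$$
and $\kappa$ is a fixed smooth function. The derivatives of $\psi$ are bounded uniformly on bounded sets. So both expressions are expandable by (iv) and (v).

The denominator is at least a constant $c>0$. Apply (iv) with a smooth function equal to $1/x$ for $x\ge c$, and then apply (i). The total number of operations depends only on the model. □

**Classes.** Let $N(t,s)\in\{0,\dots,m^j\}^D$ list, for each $k\le j$ and each type, the number of tuples of that type in (9). The dimension $D$ is a constant. By Lemma B.2, there are vectors $\theta_t(a)\in\mathbb R^D$ such that
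$$z_s(a)=\langle\theta_t(a),N(t,s)\rangle+O(\varepsilon^{j+1}),\qquad s\in I.$$
After multiplication by $\lambda_s$, the error is at most $c(4t)^Ct^{-C-1/2}\le c/m$.

Call $t$ exceptional if $t<m^2$, or if the total variation of $\ln\lambda$ on $[t,t+m]$ exceeds $m^{-2}$. Each increment of $\ln\lambda$ lies in at most $m$ such intervals, so $E\le m^2+m^3G$.

Write $[x]$ for $x$ clipped to $[0,m]$. Differentiating in $u$ shows that $|[e^ux]-[x]|\le m|u|$. Put $\Theta_t=\lambda_t\theta_t\in\mathbb R^{VD}$. For non-exceptional $t$ and $s\in I$, we obtain
$$g_s(a)=\max_b\big[\langle\Theta_t(b)-\Theta_t(a),N(t,s)\rangle\big]+O(1/m).\tag{10}$$

Consider the affine functions
$$\Theta\mapsto\langle\Theta(b)-\Theta(a),N\rangle-l/m,$$
for $a,b\in\mathcal W$, $N\in\{0,\dots,m^j\}^D$ and $l\in\{0,\dots,m^2\}$. Their number $M$ is polynomial in $m$. Classify $t$ by its residue modulo $\Pi$, the $r$ tokens ending at $t$, and the set of these functions that are nonnegative at $\Theta_t$. On $\mathbb R^{VD}$, at most $(M+1)^{VD+1}$ such sets occur, by the usual bound for hyperplane arrangements. Hence $J\le(2m)^c$.

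Suppose $t,t'$ are in the same class and $w_{t+1}^{t+i}=w_{t'+1}^{t'+i}$. Corresponding tuples then have equal types, so $N(t,t+i)=N(t',t'+i)$. The clipped inner products in (10) compare in the same way with every point $l/m$, and so differ by at most $1/m$. Thus (5) holds, and Lemma 3.2 gives $S_m\le(mG)^K$. □

## C. Proof of Theorem 3.3 in Setting III

We use three known facts.

- The ordered real field with exponentiation is o-minimal (Wilkie, 1996).
- In an o-minimal structure, the sets defined by one formula, as its parameters vary, form a family of finite VC dimension (Laskowski, 1992).
- A family of VC dimension $D$ cuts out at most $(M+1)^D$ subsets of an $M$-point set (Sauer, 1972).

Every layer takes finitely many values. Fix an attention layer, and let $Y$ be its set of possible inputs. For $y\in Y$, let $N_y(t)$ count the positions $s\le t$ with $y_s=y$. At time $t+i$, where $0\le i<m$, these counts equal $N(t)+\nu$ for some $\nu\in\{0,\dots,m\}^Y$.

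Suppose the query at that time is $x\in Y$. The comparison of coordinate $e$ of $a_{t+i}$ with a rounding threshold $\theta$ is decided by the sign of
$$\sum_{y\in Y}(N_y(t)+\nu_y)\,e^{\beta_{t+i}A(x,y)}\big((By)_e-\theta\big).\tag{11}$$
For fixed $x,e,\theta$, positivity and nonnegativity of (11) are definable with exponentiation. The variables are $(\nu,i)$, and the parameters are $(N(t),t)$. There are at most $(m+1)^{|Y|+1}$ relevant points $(\nu,i)$. By the three facts above, the table of all signs (11), over all layers and all $x,e,\theta,\nu,i$, takes at most $(2m)^c$ values as $t$ varies.

The rounded phases at times $t,\dots,t+m$ also have at most $(2m)^c$ possibilities. For each frequency, they are determined by the position of $t\omega$ relative to at most $cm$ fixed points on the circle.

Let $r$ bound the windows of the local layers. Classify $t$ by its sign table, these rounded phases, and the hidden vectors of all layers at times $t-r,\dots,t$. There are $J\le(2m)^c$ classes.

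By induction on position and then on layer, the class and the tokens $w_{t+1}^{t+i}$ determine all hidden vectors at times $t,\dots,t+i$. At an attention layer, the vectors already determined supply $x$ and $\nu$, and the sign table supplies the rounded output. They therefore determine $q_{t+i}$. Lemma 3.2 applies with $E=0$ and $c_0=0$, and gives $S_m\le(2m)^K$. □

## D. Proof of Theorem 4.1

It suffices to compute the correct next token, with margin at least 1, on every prefix of the counting text of length $t\ge3$.

**The rule.** Let $j\ge0$ be the number of digits since the last separator, and let $\Lambda$ be the distance between the last two separators. Then $j\le\Lambda$ and $2\le\Lambda\le\log t+2$. Put $x=w_{t+1-\Lambda}$. Say that there is a *carry* if the current numeral contains no 1 so far. Binary incrementation gives the next token:

- if $j=\Lambda$, it is $\#$;
- if $j<\Lambda$ and there is no carry, it is $x$;
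- if $j<\Lambda$ and there is a carry, it is 0 when $x=1$, and 1 otherwise.

**Recurrent features.** Let $\rho=2^{-a/8}$. Starting from zero, update
$$(u_t,v_t,k_t)=\begin{cases}(\rho,\ \rho u_{t-1},\ \rho)&\text{if }w_t=\#,\\(\rho u_{t-1},\ \rho v_{t-1},\ \rho k_{t-1})&\text{if }w_t=0,\\(\rho u_{t-1},\ \rho v_{t-1},\ 0)&\text{if }w_t=1.\end{cases}$$
Then $u_t=\rho^{j+1}$ and $v_t=\rho^{j+1+\Lambda}$. Also $k_t=u_t$ if there is a carry, and $k_t=0$ otherwise. The recurrence $r_t=\rho r_{t-1}+1-\rho$, with $r_0=0$, supplies $\rho^t=1-r_t$.

All updates contract by $\rho$ in the maximum norm, so (2) holds. Since $j+1+\Lambda\le2\log t+5$, we have $u_t\ge v_t\ge ct^{-a/4}$.

**Phases.** Take $f\ge8/a$ frequencies. For uniformly random $\omega$, the event $\|\varphi(s)-\varphi(0)\|\le s^{-2/f}$ has probability $O(s^{-2})$. By the Borel–Cantelli lemma, we can fix $\omega$ so that
$$\|\varphi(s)-\varphi(s')\|\ge ct^{-a/4}\qquad\text{for all }1\le s<s'\le t.\tag{12}$$

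**Attention heads.** We use two kinds of head. A *lookup* has score $-\beta_t\|\text{query}-\text{key}\|^2$. This fits (1) once squared norms and a constant are added as features, since a term independent of the key does not affect softmax.

A *sign test* for a number $\xi$ has score $\beta_t\,\xi\,\mathbf 1\{w_s=\#\}$ and value $\mathbf 1\{w_s=\#\}$. Separators and digits both occur by time 3, so its output is within $te^{-\beta_t|\xi|}$ of $\mathbf 1\{\xi>0\}$.

The model has five heads.

1. A lookup with query $u_t$, keys $\rho^s$ and values $\varphi(s)$ retrieves $\varphi(j+1)$.
2. The same lookup with query $v_t$ retrieves $\varphi(j+1+\Lambda)$. Both target positions are at most $t$. In each case, every other key is at distance at least $(1-\rho)v_t$ from the query.
3. A polynomial layer forms the coordinatewise product
$$\varphi(t)\,\varphi(1)\,\varphi(j+1)\,\overline{\varphi(j+1+\Lambda)}=\varphi(t+1-\Lambda).$$
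A lookup with this query, keys $\varphi(s)$ and one-hot values retrieves $x$.
4. A sign test of $2k_t-u_t=\pm u_t$ detects the carry.
5. A sign test of $u_t^2-\frac{1+\rho}2v_t$ detects whether $j<\Lambda$. Indeed, $u_t^2\ge v_t$ when $j<\Lambda$, and $u_t^2=\rho v_t$ when $j=\Lambda$.

**Errors.** Let $\beta_t=bt^a$. The constants below do not depend on $b$. In heads 1, 2, 4 and 5, every unwanted position scores at least $cb\,t^{a/2}$ below a wanted one. Their errors are therefore $O(t\exp(-cb\,t^{a/2}))$. Given $\epsilon>0$, a large enough $b$ makes this at most $\epsilon t^{-a}$ for all $t\ge3$.

For small $\epsilon$, the error in the query of head 3 is then at most a quarter of the separation in (12). Its score gap is thus also at least $cb\,t^{a/2}$, and the same error bound applies.

Finally, interpolate the rule by a polynomial in the one-hot encoding of $x$ and the two test bits. Choose it to give logit 2 to the correct token and 0 to the others. For small $\epsilon$, each computed logit is within $1/2$ of its intended value. The margin is therefore at least 1 at every step. □
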